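\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=28mm]{geometry}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\cA{{\mathcal A}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}
\def\cX{{\mathcal X}}
\def\Ab{\boldsymbol{A}}
\def\ub{\boldsymbol{u}}
\def\sB{{\mathsf B}}
\def\sC{{\mathsf C}}
\def\dist{\operatorname{dist}}
\def\nnz{\operatorname{nnz}}
\def\dual#1#2{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Expected solution operators for stationary coefficients]{Regularity and Near-Optimal Compression of Expected Solution Operators for Stationary Coefficients}
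\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that averaging restores elliptic regularity for scalar, symmetric, uniformly elliptic Dirichlet problems whose random coefficient is stationary under all translations of $\R^d$, $d\ge2$. On a bounded Lipschitz domain, the expected solution for an $L^2$ source belongs to $H^2$ in the interior and to $H^s$, $s<3/2$, globally. The coefficient is merely measurable, and no ergodicity, mixing or scale separation is assumed. For $d=2,3$, we approximate the expected solution operator on $L^2$ to accuracy $\delta$ by a product of two sparse matrices in a fixed wavelet basis, with $\delta^{-d/2}$ non-zero entries up to logarithms. This is the square root of the known distribution-free bound, and the exponent is optimal for every such law. If the law is only $\alpha$-H\"older continuous under translations, we obtain the exponent $d/(1+\alpha)$ and show that it is sharp for the number of bits.
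\end{abstract}
\maketitle

\section{Introduction}
Let $\Ab$ be a uniformly elliptic random coefficient, and let $\ub$ solve
\[
-\operatorname{div}(\Ab\nabla\ub)=f\quad\text{in }D\subset\R^d,\qquad \ub=0\quad\text{on }\partial D
\]
for a deterministic source $f$. The expected solution operator is the map
\[
\cA^{-1}\colon f\mapsto\E[\ub].
\]
Feischl and Peterseim \cite{FP} proved that, on polytopes in dimension $d\le3$ and for any law of $\Ab$, this operator is approximated on $L^2(D)$ to accuracy $\delta$ by a Haar wavelet matrix with $O(\delta^{-d}|\log\delta|^{2d+1})$ non-zero entries. The exponent $d$ reflects the single derivative that the energy estimate provides. Yet only about $\delta^{-d/2}$ eigenvalues of $\cA^{-1}$ exceed $\delta$. Moreover, in the experiments of \cite{FP} with a random checkerboard, the gradient of $\E[\ub]$ is recovered at the rate of an $H^2$ function. This raises the question whether the mean of a rough random problem is as regular, and as cheap to represent, as a problem with a smooth coefficient.

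We answer this question for stationary coefficients. Let $D$ be a bounded Lipschitz domain, and let $D_r$ consist of its points at distance more than $r$ from $\partial D$. If the law of $\Ab$ is invariant under all translations of $\R^d$, $d\ge2$, then
\begin{equation}\label{e:intro1}
\|\nabla^2\E[\ub]\|_{L^2(D_r)}\le Cr^{-1/2}\|f\|_{L^2(D)},
\end{equation}
and $\E[\ub]\in H^s(D)$ for all $s<3/2$ (see Theorem~\ref{t:reg}). For $d=2,3$, there is an operator $\cR^\delta$, represented in a fixed wavelet basis by a product $XY^T$ of sparse matrices, with
\begin{equation}\label{e:intro2}
\|\cA^{-1}-\cR^\delta\|_{L^2(D)\to L^2(D)}\le\delta,\qquad
\nnz(X)+\nnz(Y)\le C\delta^{-d/2}|\log\delta|^{d+4}
\end{equation}
(see Theorem~\ref{t:main}). The constants depend only on $D$ and the ellipticity bounds. In particular, they do not depend on a correlation length, and the coefficient may fluctuate on all scales at once. No law admits a smaller power of $\delta^{-1}$ in \eqref{e:intro2}.

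Exact stationarity is not needed. If the law is $\alpha$-H\"older continuous under translations in the sense of \eqref{e:law} below, then the mean gains $\alpha$ derivatives in the interior, measured by difference quotients, and the exponent in \eqref{e:intro2} becomes $d/(1+\alpha)$. When storage is counted in bits, this exponent is already necessary for deterministic $C^{0,\alpha}$ coefficients (see Theorem~\ref{t:lower}). In this sense, regularity of the law is worth as much as regularity of the coefficient. The exponent of \cite{FP} is the limit $\alpha\to0$.
\medskip

Earlier results under stationarity alone concern the whole space, where the expected solution operator is a convolution. Bounds on averaged Green's functions and their derivatives in that setting are due to Conlon and Naddaf \cite{CN}, Delmotte and Deuschel \cite{DD}, and Conlon, Giunti and Otto \cite{CGO}. Finer results hold for independent conductances of small contrast \cite{Bou,KL}. A boundary destroys the convolution structure. The regularity theory on domains in \cite{BFJR} instead rests on homogenization and assumes a spectral gap inequality. Under an assumption of the same kind, the deterministic model of \cite{GP} on a mesh of width $H$ approximates the random solution with error $H+(\varepsilon/H)^{d/2}$ up to logarithms \cite{FGP}. This is informative when the correlation length $\varepsilon$ is much smaller than $H$. For a single rough coefficient, about $\delta^{-d/2}$ adapted basis functions suffice \cite{MP,Owh}, but these functions depend on the coefficient and must themselves be stored. The count \eqref{e:intro2} includes everything that depends on the law. We know of no earlier version of \eqref{e:intro1} or \eqref{e:intro2} for general stationary coefficients on a bounded domain.
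\medskip

The proof uses difference quotients in which the law of the coefficient is translated. What remains is the effect of translating the domain. We control it by a boundary layer estimate (see Section~\ref{s:layer}). This step adapts the one-sided translations that Savar\'e \cite{Sav} used for regular coefficients and that Kenig and Shen \cite{KS} used for periodic ones. The boundary layer estimate gives half a derivative. Applying it to both arguments of a positive operator gives a full one (see Section~\ref{s:reg}).

Regularity alone does not imply \eqref{e:intro2}, because a dense matrix of dimension $\delta^{-d/2}$ again has $\delta^{-d}$ entries. The off-diagonal smoothness behind wavelet compression \cite{BCR} is not available. Each realization has off-diagonal blocks of low numerical rank \cite{BH}, but rank bounds do not survive averaging. Bounds on trace norms do. We show that the extra derivative is also gained in suitable Schatten norms, up to the boundary (see Section~\ref{s:tiles}). Truncated singular value decompositions with prescribed ranks then give \eqref{e:intro2}, and they can be applied to a sample mean (see Section~\ref{s:comp}). Our bounds concern the cost of storing and applying the operator. We make no claim of optimality for the cost of computing it.
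\medskip

We now fix the setting. Let $d\ge2$, and let $D\subset(0,1)^d$ be a domain whose boundary is locally a Lipschitz graph. Put $\rho(x):=\dist(x,\partial D)$ for $x\in\R^d$, so that $D_r=\{x\in D:\rho(x)>r\}$. Given $0<\gamma_{\min}<\gamma_{\max}$, let $\cM$ be the set of measurable fields $A\colon\R^d\to\R^{d\times d}_{\rm sym}$ with eigenvalues in $[\gamma_{\min},\gamma_{\max}]$, equipped with the topology of $L^1_{\rm loc}$. Let $\Ab$ be a random element of $\cM$, and write $\tau_zv:=v(\cdot-z)$.

For $0<\alpha\le1$ and $K\ge0$, we call the law of $\Ab$ \emph{$(\alpha,K)$-regular} if for every $z\in\R^d$ there is a coupling $(\Ab',\Ab'')$ of the laws of $\Ab$ and $\tau_z\Ab$ with
\begin{equation}\label{e:law}
\E\|\Ab'-\Ab''\|_{L^\infty(\R^d)}\le K|z|^\alpha.
\end{equation}
This condition requires no continuity of the realizations. It holds in the following cases.
\begin{itemize}
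\item $\Ab$ is stationary. Then $\alpha=1$ and $K=0$. An i.i.d.\ checkerboard is included if its grid has a uniformly distributed offset.
\item $\Ab(x)=F(x,\boldsymbol Z(x))$, where $\boldsymbol Z$ is stationary and $F$ is uniformly $\alpha$-H\"older in its first argument. Take $\Ab'=\Ab$ and $\Ab''(x)=F(x-z,\boldsymbol Z(x))$.
\item $\Ab$ is an arbitrary random field translated by an independent vector $\xi$ whose density has bounded variation. A maximal coupling of $\xi$ and $\xi+z$ gives $\alpha=1$.
\end{itemize}

For $A\in\cM$, set $a(v,w):=\int A\nabla v\cdot\nabla w$. Let $U$ be an open set that is bounded in some direction. Functions in $H^1_0(U)$ and $L^2(D)$ are always extended by zero. For $g\in H^{-1}(\R^d)$, define $G_Ug=G^A_Ug\in H^1_0(U)$ by
\[
a(G_Ug,v)=\dual{g}{v}\quad\text{for all }v\in H^1_0(U).
\]
Here $\dual\cdot\cdot$ is the $L^2$ product or its extension to a duality pairing. With $\nabla^*:=-\operatorname{div}$, we have
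\begin{equation}\label{e:identities}
\tau_zG_U^A\tau_{-z}=G_{U+z}^{\tau_zA},\qquad
G_U^A-G_U^{A'}=G_U^A\nabla^*(A'-A)\nabla G_U^{A'}.
\end{equation}
The second identity shows that $A\mapsto G_U^Ag$ is continuous from $\cM$ to $H^1$. Expectations of operators are therefore defined in the strong sense. We denote them by a bar, so that $\cA^{-1}=\bar G_D$.

The symbol $\|\cdot\|$ stands for the norm of $L^2(\R^d)$ or for the operator norm between Hilbert spaces. The Schatten norm $\|\cdot\|_{S_q}$ is the $\ell^q$ norm of the singular values $\sigma_1\ge\sigma_2\ge\dots$. For $q\ge1$, it satisfies $\|\E Z\|_{S_q}\le\E\|Z\|_{S_q}$. We assume \eqref{e:law} in Sections~\ref{s:layer}--\ref{s:comp}. Constants, including those hidden in $\lesssim$ and $\simeq$, depend only on $D$, $\gamma_{\min}$, $\gamma_{\max}$, $\alpha$ and $K$.

\section{Local solutions and trace norms}\label{s:local}
In this section $A\in\cM$ is deterministic. For a cube $W$ of side $s_W$, let $cW$ be the open concentric cube of side $cs_W$, and put
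\[
g_W:=s_W^{-1-d/2}\chi_{2W},\qquad\text{so that}\qquad\|g_W\|\simeq s_W^{-1}.
\]
We call $w\in H^1(\R^d)$ \emph{source-free} in an open set $O$ if $a(w,\eta^2w)=0$ for all $\eta\in C_c^\infty(O)$. This implies the Caccioppoli inequality $\|\eta\nabla w\|\lesssim\|w\nabla\eta\|$. For example, $G_Ug$ is source-free wherever $g$ vanishes, even across $\partial U$. The second part of the following lemma uses the iteration of Bebendorf and Hackbusch \cite{BH}.

\begin{lemma}\label{l:local}
If $w$ is source-free in $2W$, then
\begin{equation}\label{e:L1}
\|\nabla w\|_{L^2(\frac32W)}+s_W^{-1}\|w\|_{L^2(\frac32W)}\lesssim\dual{|w|}{g_W}.
\end{equation}
If $S$ is a bounded linear map from a Hilbert space $\cX$ to $H^1(\R^d)$ and every $Sx$ is source-free in $2W$, then
\begin{equation}\label{e:nuclear}
\|\chi_W\nabla S\|_{S_1}\lesssim\|\chi_{\frac32W}\nabla S\|.
\end{equation}
\end{lemma}
\begin{proof}
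By scaling, let $s_W=1$. Put $V_i:=(2-2^{-i-2})W$ for $i\ge0$, and choose $\eta_i\in C_c^\infty(V_{i+1})$ with $0\le\eta_i\le1$, $\eta_i=1$ on $V_i$ and $|\nabla\eta_i|\lesssim2^i$. Apply Nash's inequality
\[
\|v\|\le\epsilon\|\nabla v\|+C\epsilon^{-d/2}\|v\|_{L^1}
\]
to $v=\eta_iw$, with $\epsilon$ a small multiple of $2^{-i}$. Together with the Caccioppoli inequality, this gives
\[
\|w\|_{L^2(V_i)}\le2^{-d}\|w\|_{L^2(V_{i+1})}+C2^{id/2}\|w\|_{L^1(2W)}.
\]
Iteration yields $\|w\|_{L^2(V_0)}\lesssim\|w\|_{L^1(2W)}$. One more use of the Caccioppoli inequality proves \eqref{e:L1}.

Next let $m:=d+1$ and $W_i:=(1+\frac i{2m})W$ for $0\le i\le m$. Given $n\in\N$, divide each of $W_1,\dots,W_m$ into $n^d$ congruent cubes. The vectors $x$ for which $w=Sx$ has mean zero on all these cubes form a subspace of codimension at most $mn^d$. On this subspace, the inequalities of Caccioppoli and Poincar\'e give
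\[
\|\nabla w\|_{L^2(W_{i-1})}\lesssim\|w\|_{L^2(W_i)}\lesssim n^{-1}\|\nabla w\|_{L^2(W_i)}.
\]
Hence $\sigma_{mn^d+1}(\chi_W\nabla S)\lesssim n^{-d-1}\|\chi_{W_m}\nabla S\|$. The $j$th singular value is therefore at most $Cj^{-1-1/d}\|\chi_{W_m}\nabla S\|$, and summation proves \eqref{e:nuclear}.
\end{proof}

The operators $\Gamma_U^A:=\nabla G_U^A\nabla^*$ are self-adjoint on $L^2(\R^d)^d$. They satisfy
\begin{equation}\label{e:Gamma}
\|\Gamma_U^A\|\lesssim1,\qquad\|\Gamma_U^A-\Gamma_U^{A'}\|\lesssim\|A-A'\|_{L^\infty}
\end{equation}
uniformly in $U$. Away from the diagonal, the same bounds hold in the trace norm.

\begin{lemma}\label{l:far}
If $2W\cap2W'=\emptyset$, then
\[
\|\chi_W\Gamma_U^A\chi_{W'}\|_{S_1}\lesssim1,\qquad
\|\chi_W(\Gamma_U^A-\Gamma_U^{A'})\chi_{W'}\|_{S_1}\lesssim\|A-A'\|_{L^\infty}.
\]
\end{lemma}
\begin{proof}
By \eqref{e:nuclear} and \eqref{e:Gamma}, we have $\|\chi_W\Gamma_U^A(1-\chi_{2W})\|_{S_1}\lesssim1$. This contains the first claim. Applied to $W'$ and $A'$, it also gives $\|\chi_{2W}\Gamma_U^{A'}\chi_{W'}\|_{S_1}\lesssim1$ after taking adjoints. By \eqref{e:identities}, $\Gamma_U^A-\Gamma_U^{A'}=\Gamma_U^A(A'-A)\Gamma_U^{A'}$. Inserting $1=(1-\chi_{2W})+\chi_{2W}$ next to $A'-A$ proves the second claim.
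\end{proof}

We turn to changes of the domain. For open sets $U'\subset U$, let $E:=G_U-G_{U'}$. The function $Eg$ is the $a$-orthogonal projection of $G_Ug$ onto the orthogonal complement of $H^1_0(U')$ in $H^1_0(U)$. Thus
\begin{equation}\label{e:proj}
\dual{Eg}{g'}=a(Eg,Eg'),\qquad
\dual{Eg}g=\min_{v\in H^1_0(U')}a(G_Ug-v,G_Ug-v).
\end{equation}
By the weak maximum principle, $Eg\ge0$ for $0\le g\in L^2$. Consequently, if $\tilde U'\subset U'\subset U\subset\tilde U$ and $\tilde E:=G_{\tilde U}-G_{\tilde U'}$, then for all $g\in L^2(\R^d)$,
\begin{equation}\label{e:monotone}
|Eg|\le E|g|\le\tilde E|g|,\qquad\dual{Eg}g\le\dual{\tilde Eg}g.
\end{equation}
The last inequality follows by applying \eqref{e:proj} to the two differences that make up $\tilde E-E$.

We call a cube $W$ \emph{free} for $E$ if $2W$ does not meet $U\setminus U'$. In that case $\eta^2Eg\in H^1_0(U')$ for $\eta\in C_c^\infty(2W)$. Hence $Eg$ is source-free in $2W$ for \emph{every} $g\in H^{-1}(\R^d)$. We say that a linear map $S\colon\cX\to H^{-1}(\R^d)$ is \emph{controlled by} $W$ if
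\begin{enumerate}
\item[(i)] $W$ is free for $E$ and $S=\nabla^*\chi_W\Theta$, where $\Theta\colon\cX\to L^2(\R^d)^d$ satisfies $\|\Theta\|\lesssim1$; or
\item[(ii)] $\dim\cX\lesssim1$ and $|Sx|\lesssim\|x\|\,g_W$ pointwise.
\end{enumerate}
The next lemma bounds the trace norm of a block of $E$ by a single matrix element.

\begin{lemma}\label{l:control}
If $S$ and $S'$ are controlled by $W$ and $W'$, respectively, then
\[
\|S^*ES'\|_{S_1}\lesssim\dual{Eg_W}{g_{W'}}.
\]
\end{lemma}
\begin{proof}
Every bounded linear map $Z$ from a Hilbert space to $H^{-1}(\R^d)$ satisfies
\begin{equation}\label{e:oneside}
\|S^*EZ\|_{S_1}\lesssim\sup_{\|x\|\le1}\dual{|EZx|}{g_W}.
\end{equation}
In case (i), this is Lemma~\ref{l:local}. In case (ii), the right-hand side bounds the operator norm, and the rank is bounded. Take $Z=S'$. For $\|x\|\le1$, put $g:=g_W\operatorname{sign}(ES'x)$. Using \eqref{e:oneside} again, now for $S'$, $W'$ and the map $c\mapsto cg$ on $\R$, we obtain
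\[
\dual{|ES'x|}{g_W}=\dual{S'x}{Eg}\le\|(S')^*Eg\|\lesssim\dual{|Eg|}{g_{W'}}\le\dual{Eg_W}{g_{W'}}.\qedhere
\]
\end{proof}

\section{Boundary layers and averaging}\label{s:layer}
Let $E_t:=G_D-G_{D_t}$ describe the removal of a boundary layer of width $t$. We use the standard Friedrichs inequality in such a layer,
\begin{equation}\label{e:strip}
\|v\|_{L^2(D\setminus D_t)}\lesssim t\|\nabla v\|_{L^2(D\setminus D_{Ct})}\quad\text{for }v\in H^1_0(D),\ t>0.
\end{equation}

\begin{lemma}\label{l:layer}
Let $s,t>0$, and let $g\in L^2(\R^d)$ be deterministic and vanish on $D_s$. Then
\[
\dual{\bar E_tg}g\lesssim t^\alpha s^{2-\alpha}\|g\|^2.
\]
\end{lemma}
\begin{proof}
We may assume that $g$ vanishes outside $D$ and, since $D_1=\emptyset$, that $s\le1$. By \eqref{e:strip}, every realization of $u:=G_Dg$ satisfies $\|u\|_{H^1}\lesssim s\|g\|$. This proves the claim if $t\ge cs$ for any fixed $c>0$. Otherwise, choose a cut-off function $\zeta$ that vanishes where $\rho\le2t$, equals one where $\rho\ge3t$, and satisfies $|\nabla\zeta|\lesssim1/t$. Taking $v=\zeta u$ in \eqref{e:proj} and using \eqref{e:strip} gives $\dual{E_tg}g\lesssim\|\nabla u\|^2_{L^2(D\setminus D_{Ct})}$. After renaming $t$, it suffices to prove
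\begin{equation}\label{e:energy}
\E\|\nabla u\|^2_{L^2(D\setminus D_t)}\lesssim t^\alpha s^{2-\alpha}\|g\|^2\quad\text{for }t\le cs,
\end{equation}
where $c$ is small.

Cover $\partial D$ by finitely many open balls $B$ centered on $\partial D$ with the following property. In suitable orthonormal coordinates $x=(x',x_d)$, we have $B=B(0,r_0)$ and
\[
D\cap8B=U\cap8B,\qquad U:=\{x:|x'|<8r_0,\ x_d>\varphi(x')\},
\]
with a Lipschitz function $\varphi$. For small $c$, these balls cover $D\setminus D_t$. Fix one of them. There is a constant $C_0$ with $x_d-\varphi(x')\le C_0\rho(x)$ on $D\cap4B$. Put $z:=C_0te_d$. The half-infinite cylinder $U$ contains $U+z$, and we define
\[
\tilde E:=G_U-G_{U+z},\qquad\Sigma:=\overline B\cap\bigl(U\setminus(U+z)\bigr)\supset B\cap(D\setminus D_t).
\]

\emph{Step 1: Translation of the cylinder.} Let $\tilde g\in L^2(\R^d)$ be deterministic and supported in $\{x_d-\varphi(x')\le b\}$, where $t\lesssim b\lesssim1$. Let $\|\cdot\|_*$ be the norm dual to $\|\nabla\cdot\|$ on $H^1_0(U)$. Integration in the direction $e_d$ and the inequality $\|v-\tau_zv\|\le|z|\|\nabla v\|$ give
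\[
\|\tilde g\|_*+\|\tau_{-z}\tilde g\|_*\lesssim b\|\tilde g\|,\qquad\|\tilde g-\tau_{-z}\tilde g\|_*\lesssim t\|\tilde g\|.
\]
By \eqref{e:identities} and \eqref{e:law},
\[
\bigl|\dual{\bar G_{U+z}\tilde g}{\tilde g}-\dual{\bar G_U\tau_{-z}\tilde g}{\tau_{-z}\tilde g}\bigr|
=\bigl|\E\dual{(G^{\Ab'}_{U+z}-G^{\Ab''}_{U+z})\tilde g}{\tilde g}\bigr|\lesssim t^\alpha b^2\|\tilde g\|^2.
\]
Since $\bar G_U$ is symmetric, it follows that
\begin{equation}\label{e:cylinder}
\begin{aligned}
\E\dual{\tilde E\tilde g}{\tilde g}
&\le\dual{\bar G_U(\tilde g-\tau_{-z}\tilde g)}{\tilde g+\tau_{-z}\tilde g}+Ct^\alpha b^2\|\tilde g\|^2\\
&\lesssim(tb+t^\alpha b^2)\|\tilde g\|^2\lesssim t^\alpha b^{2-\alpha}\|\tilde g\|^2.
\end{aligned}
\end{equation}

\emph{Step 2: The local source.} Let $v:=G_U(\chi_{4B}g)$. Then $\nabla v=\nabla\tilde E(\chi_{4B}g)$ almost everywhere on $\Sigma$. From \eqref{e:proj} and \eqref{e:cylinder} with $b=C_0s$, we get
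\[
\E\|\nabla v\|^2_{L^2(\Sigma)}\lesssim t^\alpha s^{2-\alpha}\|g\|^2.
\]

\emph{Step 3: The remainder.} Every realization of $w:=u-v$ satisfies $\|w\|_{H^1}\lesssim s\|g\|$ and is $a$-orthogonal to $H^1_0(U\cap4B)$. Cutting off $w$ produces a random source, to which Step~1 does not apply. We dominate its effect by that of the deterministic source $\chi_{4B}$.

Choose $\eta\in C_c^\infty(3B)$ with $\eta=1$ on $2B$. Put $U':=U\setminus\Sigma$ and $E':=G_U-G_{U'}$. Let $y$ be the $a$-orthogonal projection of $\eta w\in H^1_0(U)$ onto the orthogonal complement of $H^1_0(U')$. Then $\nabla y=\nabla w$ almost everywhere on $\Sigma$, and $y$ is source-free outside $\overline B$. Since $a(w,\eta y)=0$,
\begin{align*}
a(y,y)=a(\eta w,y)&=\int(w\nabla y-y\nabla w)\cdot A\nabla\eta\\
&\lesssim s\|g\|\,\|y\|_{H^1(3B\setminus\overline{2B})}\lesssim s\|g\|\,\|y\|_{L^1(4B)}.
\end{align*}
In the last step we covered the annulus by finitely many cubes $W$ with $2W\subset4B\setminus\overline B$ and used \eqref{e:L1}. Put $\theta:=\chi_{4B}\operatorname{sign}y$. Since $U+z\subset U'$, \eqref{e:proj} and \eqref{e:monotone} give
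\[
\|y\|_{L^1(4B)}^2=a(y,G_U\theta)^2=a(y,E'\theta)^2\le a(y,y)\dual{E'\theta}\theta\le a(y,y)\dual{\tilde E\chi_{4B}}{\chi_{4B}}.
\]
The last two estimates imply
\[
\|\nabla w\|^2_{L^2(\Sigma)}\lesssim a(y,y)\lesssim s^2\|g\|^2\dual{\tilde E\chi_{4B}}{\chi_{4B}}.
\]
By \eqref{e:cylinder} with $b\simeq1$, the expectation of the right-hand side is at most $Ct^\alpha s^2\|g\|^2$. Adding the bound of Step~2 and summing over the balls proves \eqref{e:energy}.
\end{proof}

We will use the lemma in the following bilinear form.

\begin{lemma}\label{l:family}
Let $\cW$ be a finite family of cubes of side $\simeq s$ whose doubles have bounded overlap and lie in $\{\rho\lesssim s\}$. Let $g'\in L^2(\R^d)$ be deterministic and vanish on $D_{s'}$. Then
\begin{equation}\label{e:family}
\Bigl(\sum_{W\in\cW}\dual{\bar E_tg_W}{g'}^2\Bigr)^{1/2}\lesssim t^\alpha(ss')^{-\alpha/2}\,s'\|g'\|.
\end{equation}
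In particular, the left-hand side is at most $Ct^\alpha(ss_{W'})^{-\alpha/2}$ if $g'=g_{W'}$ and $\rho\lesssim s_{W'}$ on $2W'$.
\end{lemma}
\begin{proof}
For a unit vector $(c_W)\in\ell^2$, the function $g:=\sum c_Wg_W$ vanishes on $D_{Cs}$ and satisfies $\|g\|\lesssim s^{-1}$. Since $\bar E_t$ is symmetric and positive semidefinite,
\[
\dual{\bar E_tg}{g'}^2\le\dual{\bar E_tg}g\dual{\bar E_tg'}{g'}.
\]
Apply Lemma~\ref{l:layer} to both factors and take the supremum over $(c_W)$.
\end{proof}

\section{Regularity of expected solutions}\label{s:reg}
For $z\in\R^d$, define
\[
U_z:=D\cap(D+z),\qquad E^z:=G_D-G_{U_z}.
\]
Then $D_{|z|}\subset U_z$ and $U_{-z}+z=U_z$. Hence \eqref{e:identities} gives
\begin{equation}\label{e:split}
G_D^A=G^A_{U_z}+E^z,\qquad\tau_zG^A_D\tau_{-z}=G^{\tau_zA}_{U_z}+\tau_zE^{-z}\tau_{-z},
\end{equation}
where $E^{\pm z}$ are formed with the coefficient $A$. The two leading terms are solution operators on the same set. Their expectations agree if $\Ab$ is stationary.

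\begin{theorem}\label{t:reg}
Let $d\ge2$, let the law of $\Ab$ be $(\alpha,K)$-regular, and let $f\in L^2(D)$. Let $P$ be the expected gradient $\nabla\E[\ub]$ or the expected flux $\E[\Ab\nabla\ub]$, extended by zero. Then, for all $z\in\R^d$ and $r>0$,
\begin{align}
\|P-\tau_zP\|_{L^2(\R^d)}&\lesssim|z|^{\alpha/2}\|f\|,\label{e:global}\\
\|P-\tau_zP\|_{L^2(D_r)}&\lesssim|z|^\alpha r^{-\alpha/2}\|f\|.\label{e:interior}
\end{align}
In particular, $\cA^{-1}$ is bounded from $L^2(D)$ to $H^s(D)$ for $s<1+\alpha/2$. If $\alpha=1$, as for every stationary law, then
\[
\|\nabla^2\E[\ub]\|_{L^2(D_r)}+\|\nabla\E[\Ab\nabla\ub]\|_{L^2(D_r)}\lesssim r^{-1/2}\|f\|.
\]
\end{theorem}
\begin{proof}
Since $\|P\|\lesssim\|f\|$ and $D_1=\emptyset$, we may assume $t:=|z|\le1$ and $r\le1$. Write $P=\E[\mu(\Ab)\nabla\ub]$ with $\mu(A)=I$ or $\mu(A)=A$. Put $P_\pm:=\E[\mu(\Ab)\nabla E^{\pm z}f]$. By \eqref{e:split},
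\[
P-\tau_zP=\E\bigl[\mu(\Ab')\nabla G^{\Ab'}_{U_z}f-\mu(\Ab'')\nabla G^{\Ab''}_{U_z}\tau_zf\bigr]+P_+-\tau_zP_-.
\]
The first term has norm at most $C(t+t^\alpha)\|f\|$. This follows from \eqref{e:identities}, \eqref{e:law} and $|\dual{f-\tau_zf}v|\le t\|f\|\|\nabla v\|$. By \eqref{e:proj}, \eqref{e:monotone} and Lemma~\ref{l:layer} with $s=1$,
\[
\|P_\pm\|^2\lesssim\dual{\bar E_tf}f\lesssim t^\alpha\|f\|^2.
\]
This proves \eqref{e:global}, and also \eqref{e:interior} for $r\le8t$.

For $r>8t$, it remains to estimate $P_\pm$ on $D_{r/2}$. Take a Whitney decomposition of $D$ into dyadic cubes $W$ such that $\rho\simeq s_W$ on $2W$ and $\sup_{2W}\rho\le2\inf_{2W}\rho$. If $W$ meets $D_{r/2}$, then $\rho>r/4>t$ on $2W$, so $W$ is free for $E^{\pm z}$. By \eqref{e:L1} and \eqref{e:monotone},
\[
\|P_\pm\|_{L^2(W)}\lesssim\E\dual{|E^{\pm z}f|}{g_W}\le\dual{\bar E_tg_W}{|f|}.
\]
Apply \eqref{e:family}, with $g'=|f|$ and $s'=1$, to the cubes of each dyadic side $s\gtrsim r$. This yields
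\[
\|P_\pm\|^2_{L^2(D_{r/2})}\lesssim\sum_{s\gtrsim r}t^{2\alpha}s^{-\alpha}\|f\|^2\lesssim t^{2\alpha}r^{-\alpha}\|f\|^2
\]
and proves \eqref{e:interior}. The remaining claims follow from the characterization of Sobolev spaces by differences.
\end{proof}

\begin{remark}
For $\alpha=1$, the power $|z|^{1/2}$ in \eqref{e:global} is sharp even for the Laplacian in a ball, because the extended gradient jumps across the boundary. It is the power that \cite{Sav} obtains for regular deterministic coefficients.
\end{remark}

\section{Tiled wavelet matrices}\label{s:tiles}
In this section and the next, $d\in\{2,3\}$. We use the orthonormal Daubechies basis with two vanishing moments \cite{Dau}. Its scaling function $\psi_0$ and wavelet $\psi_1$ are bounded and supported in $[0,3]$. Moreover, $\psi_1=\sum_{n=0}^3c_n\psi_0(2\cdot-n)$, where the polynomial $\sum c_n\zeta^n$ is divisible by $(\zeta-1)^2$. Hence
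\begin{equation}\label{e:factor}
\psi_1=(\tau_{1/2}-1)^2\vartheta
\end{equation}
for a bounded function $\vartheta$ supported in $[0,2]$.

Consider the associated orthonormal basis of $L^2(\R^d)$. Level $0$ consists of the integer translates of $\psi_0\otimes\dots\otimes\psi_0$. Level $\ell\ge1$ consists of the tensor product wavelets with dilation $2^{\ell-1}$, each of which has at least one factor $\psi_1$. We retain only the functions $\phi$ whose support meets $D$, and we fix points $x_\phi\in D\cap\operatorname{supp}\phi$. A cube of side $s\ge2^{-\ell}$ contains $O((2^\ell s)^d)$ of the points of level $\ell$. With $\iota c:=\sum_\phi c_\phi\phi|_D$, we have $\|\iota\|\le1$ and
\[
\cA^{-1}=\iota R\iota^*,\qquad R_{\phi\phi'}:=\dual{\bar G_D\phi'}\phi.
\]
As in \cite{FP}, $R_{(\ell,k)}$ denotes the block with rows of level $\ell$ and columns of level $k$. For the rest of this section, fix
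\[
\ell\ge1,\qquad0\le k\le\ell,\qquad h:=2^{-\ell}\le H:=2^{-k}.
\]

We first partition $R_{(\ell,k)}$ in the manner of a hierarchical matrix \cite{Hac}. From now on, dyadic cubes are half-open subcubes of $[0,1)^d$. Two dyadic cubes of side $\Lambda$ are \emph{close} if their centers differ by at most $100\Lambda$ in the maximum norm. Parents of close cubes are close. For $0\le j\le k$, let $\cP_j$ consist of the pairs $(Q,Q')$ of side $2^{-j}$ that are not close but have close parents. For $j=k$, we also include the close pairs. The sets $Q\times Q'$ from $\cP_0,\dots,\cP_k$ partition $[0,1)^{2d}$, and each cube occurs in a bounded number of pairs.

Fix $(Q,Q')\in\cP_j$, and let $\sB$ be the submatrix of $R_{(\ell,k)}$ with $x_\phi\in Q$ and $x_{\phi'}\in Q'$. Put
\[
\Lambda:=2^{-j},\qquad\lambda:=\Lambda h/H,\qquad\text{so that}\qquad h\le\lambda\le\Lambda.
\]
For each dyadic cube $T\subset Q$ of side $\lambda$, the rows with $x_\phi\in T$ form a \emph{tile} $\sB_T$. A tile has $O((\lambda/h)^d)$ rows and $O((\lambda/h)^d)$ columns.

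A dyadic cube $W$ is \emph{deep} if $\dist(W,\partial D)>100s_W$. Dyadic subcubes of deep cubes are deep, and $[0,1)^d$ is not deep. Let $r_T\ge\lambda$ be the side of the smallest dyadic cube that contains $T$ and is not deep. Since $\partial D$ is Lipschitz,
\begin{equation}\label{e:count}
\#\{W\subset V\text{ dyadic}:s_W=s,\ \rho\lesssim s\text{ on }W\}\lesssim(s_V/s)^{d-1}
\end{equation}
for every dyadic cube $V$ and $s\le s_V$. In particular, the cubes $T$ with $r_T=r$ cover a volume $O(r)$.

Set $q:=d/2\in[1,2]$. If the rows, or the columns, of a matrix $\sC$ are partitioned into submatrices $\sC_i$, then
\begin{equation}\label{e:BK}
\Bigl(\sum_i\|\sC_i\|_{S_q}^2\Bigr)^{1/2}\le\|\sC\|_{S_q}\le\Bigl(\sum_i\|\sC_i\|_{S_q}^q\Bigr)^{1/q};
\end{equation}
see \cite{BK}. For matrices indexed like $\sB$ and dyadic $r\le1$, define the seminorm
\[
[\sC]_r:=\Bigl(\sum_{T\subset Q,\ r_T=r}\|\sC_T\|_{S_q}^2\Bigr)^{1/2}.
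\]
By \eqref{e:BK}, we have $[\sC]_r\le\|\sC\|_{S_q}\le\|\sC\|_{S_1}$. The following counterpart of \eqref{e:interior} is the central estimate of the paper.

\begin{lemma}\label{l:tiles}
Uniformly in $\ell$, $k$, $j$, $(Q,Q')$ and $r$,
\[
[\sB]_r\lesssim h^{1+\alpha}r^{-\alpha/2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Wavelets as differences.} Call a function $v$ an \emph{$h$-atom at $x$} if $v=h\nabla^*F$, where $v$ and $F$ are bounded by $Ch^{-d/2}$ and supported in $\{y:|y-x|_\infty\le20h\}$. By \eqref{e:factor}, each row function has the form
\[
\phi=(\tau_{-z}-1)\tilde\phi,\qquad z\in\{-he_1,\dots,-he_d\},
\]
where $\tilde\phi$ has mean zero along all lines parallel to $z$. Integration along these lines shows that $\tilde\phi$ and $\tau_{-z}\tilde\phi$ are $h$-atoms at $x_\phi$. We split the rows into $d$ classes and may then assume that $z$ is the same for all of them.

In the same way, $\phi'$ and $\tau_{-z}\phi'$ are $H$-atoms at $x_{\phi'}$ for each column function $\phi'$ if $k\ge1$. For $k=0$, this is true after replacing $\phi'$ by $\phi'-\tau_{10e_1}\phi'$. The replacement changes neither $\phi'|_D$ nor the matrix.

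For a dyadic cube $W$, write $\hat W:=42W$. Let $s_W\ge h$, and let $v_\phi$ be $h$-atoms at the points $x_\phi\in W$. Their supports lie in $\hat W$ and have bounded overlap. Therefore
\begin{equation}\label{e:synth}
\sum_{x_\phi\in W}c_\phi v_\phi=h\nabla^*\chi_{\hat W}\Theta c\qquad\text{with }\|\Theta\|\lesssim1.
\end{equation}
If $s_W=h$, then there are only $O(1)$ such atoms, and $|v_\phi|\lesssim hg_{\hat W}$. The same statements hold for the columns, with $H$ in place of $h$.

Since $R_{\phi\phi'}=\dual{(\tau_z-1)\bar G_D\phi'}{\tilde\phi}$, the identities \eqref{e:split} give
\begin{equation}\label{e:four}
\begin{aligned}
R_{\phi\phi'}={}&\dual{\bar G_D(1-\tau_{-z})\phi'}{\tau_{-z}\tilde\phi}
+\E\dual{(G^{\Ab''}_{U_z}-G^{\Ab'}_{U_z})\phi'}{\tilde\phi}\\
&+\dual{\bar E^{-z}\tau_{-z}\phi'}{\tau_{-z}\tilde\phi}-\dual{\bar E^z\phi'}{\tilde\phi}.
\end{aligned}
\end{equation}
We estimate the four corresponding matrices.

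\emph{Step 2: The first two terms.} We have
\[
(1-\tau_{-z})\phi'=\nabla^*\Bigl(z\int_0^1\tau_{-\theta z}\phi'\,d\theta\Bigr).
\]
By \eqref{e:synth}, the first two matrices thus have the forms
\[
h^2\,\Theta_1^*\chi_{\hat Q}\,\E[\Gamma_D^{\Ab}]\,\chi_{\hat Q'}\Theta_2
\qquad\text{and}\qquad
hH\,\Theta_3^*\chi_{\hat Q}\,\E[\Gamma_{U_z}^{\Ab''}-\Gamma_{U_z}^{\Ab'}]\,\chi_{\hat Q'}\Theta_4,
\]
with $\|\Theta_i\|\lesssim1$. Their trace norms are at most $Ch^2$ and $Ch^{1+\alpha}H$, respectively. Indeed, if $Q$ and $Q'$ are not close, then $2\hat Q$ and $2\hat Q'$ have disjoint closures, and we use Lemma~\ref{l:far} and \eqref{e:law}. If they are close, then $\Lambda=H$ and there are $O(1)$ columns, so \eqref{e:Gamma} and \eqref{e:law} suffice. Both bounds are at most $Ch^{1+\alpha}$.

\emph{Step 3: The last two terms, away from the boundary.} Each remaining matrix has the form $\sC=(\dual{\bar Ev'_{\phi'}}{v_\phi})$, with $E=E^{\pm z}$, $h$-atoms $v_\phi$ and $H$-atoms $v'_{\phi'}$. Write $E=G_D-G_U$, where $D_h\subset U\subset D$.

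Suppose that $b:=\dist(Q,\partial D)\ge10^4\Lambda$. The cube $V$ of side $b/(2\sqrt d)$ concentric with $Q$ contains $\hat Q\cup\hat Q'$. On $2V$ we have $h<b/2\le\rho\lesssim b$, so $V$ is free for $E$. Lemma~\ref{l:control}, \eqref{e:monotone} and Lemma~\ref{l:family} give
\[
\|\sC\|_{S_1}\lesssim hH\dual{\bar E_hg_V}{g_V}\lesssim hH(h/b)^\alpha\le h^{1+\alpha}.
\]

\emph{Step 4: Splitting near the boundary.} Now suppose that $b<10^4\Lambda$, so that $\rho\lesssim\Lambda$ on $2\hat Q\cup2\hat Q'$. If $Q$ and $Q'$ are not close, we remove $D\setminus U$ in two stages. Put
\[
U'':=U\cup\bigl(D\setminus\overline{2\hat Q}\bigr),\qquad E^{(1)}:=G_D-G_{U''},\qquad E^{(2)}:=G_{U''}-G_U.
\]
Then $\hat Q'$ is free for $E^{(1)}$, and $\hat Q$ is free for $E^{(2)}$. If $Q$ and $Q'$ are close, put $E^{(1)}:=E$ and $E^{(2)}:=0$, and recall that $Q'$ has side $H$. In both cases $\sC=\sC^{(1)}+\sC^{(2)}$ accordingly.

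Partition $Q$ into the family $\cW$ of its maximal dyadic subcubes that are deep or have side $h$. Partition $Q'$ into a family $\cW'$ in the same way, with $H$ in place of $h$. Each $W\in\cW\cup\cW'$ is one of $Q,Q'$ or has a parent that is not deep. Hence $\rho\lesssim s_W$ on $2\hat W$. If $W$ is deep, then $\rho>(100-42\sqrt d)s_W>h$ on $2\hat W$, so $\hat W$ is free for both $E^{(1)}$ and $E^{(2)}$. If $W$ is not deep, then it has the minimal side, and case (ii) of the definition preceding Lemma~\ref{l:control} applies to its rescaled atoms.

Let $\sC^{(i)}(W,W')$ be the submatrix with $x_\phi\in W$ and $x_{\phi'}\in W'$. We apply Lemma~\ref{l:control} to each realization, use \eqref{e:monotone}, and take expectations. For $W\in\cW$ and $W'\in\cW'$, this gives
\[
\|\sC^{(1)}(W,Q')\|_{S_1}\lesssim hH\dual{\bar E_hg_{\hat W}}{g_{\hat Q'}},\qquad
\|\sC^{(2)}(Q,W')\|_{S_1}\lesssim hH\dual{\bar E_hg_{\hat W'}}{g_{\hat Q}}.
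\]
Let $\nu_s$ and $\nu'_s$ be the $\ell^2$ norms of these two left-hand sides over the cubes of side $s$ in $\cW$ and $\cW'$, respectively. By Lemma~\ref{l:family},
\begin{equation}\label{e:nu}
\nu_s+\nu'_s\lesssim h^{1+\alpha}H(s\Lambda)^{-\alpha/2}.
\end{equation}

\emph{Step 5: Summation.} Put $\kappa:=(d-1)(1/q-1/2)$. This equals $1/2$ for $d=2$ and $1/3$ for $d=3$, so $0<\kappa+\alpha/2\le1$. By \eqref{e:count} and H\"older's inequality, the $\ell^q$ norm over the cubes of side $s$ from $\cW$ or $\cW'$ inside a cube $V$ is at most $C(s_V/s)^\kappa$ times the $\ell^2$ norm. All sums over $s$ below are dyadic.

The second inequality in \eqref{e:BK}, applied to the columns, and \eqref{e:nu} give
\[
\|\sC^{(2)}\|_{S_q}\lesssim\sum_{H\le s\le\Lambda}(\Lambda/s)^\kappa\nu'_s
\lesssim h^{1+\alpha}H\Lambda^{-\alpha}(\Lambda/H)^{\kappa+\alpha/2}
\le h^{1+\alpha}\Lambda^{1-\alpha}\le h^{1+\alpha}.
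\]

For $\sC^{(1)}$, first let $r>\lambda$. A cube $T$ with $r_T=r$ is deep and lies in some $W\in\cW$. If $Q$ is not deep, then $W$ has side $s=r/2$. If $Q$ is deep, then $W=Q$ has side $s=\Lambda\simeq r$, since $b<10^4\Lambda$. The first inequality in \eqref{e:BK} gives
\[
[\sC^{(1)}]_r\le\nu_s\lesssim h^{1+\alpha}r^{-\alpha/2}H\Lambda^{-\alpha/2}\le h^{1+\alpha}r^{-\alpha/2}.
\]
Finally, let $r=\lambda$. A cube $T$ with $r_T=\lambda$ is not deep and is therefore a union of cubes from $\cW$. Apply the second inequality in \eqref{e:BK} within each such $T$, and then Minkowski's inequality in the sum over $T$. Since $\lambda/h=\Lambda/H$, we obtain
\begin{align*}
[\sC^{(1)}]_\lambda\lesssim\sum_{h\le s\le\lambda}(\lambda/s)^\kappa\nu_s
&\lesssim h^{1+\alpha}H(\lambda\Lambda)^{-\alpha/2}(\lambda/h)^{\kappa+\alpha/2}\\
&\le h^{1+\alpha}\lambda^{-\alpha/2}\Lambda^{1-\alpha/2}\le h^{1+\alpha}\lambda^{-\alpha/2}.
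\end{align*}
All four terms in \eqref{e:four} thus satisfy the claimed bound.
\end{proof}

\section{Sparse factorization and sampling}\label{s:comp}
Given $L\in\N$, put $N:=2^L$. We define a truncation $\cT_L(R)$ as follows. The block $R_{(0,0)}$, which has bounded size, is kept. All blocks with a level above $L$ are discarded. For $1\le\ell\le L$ and $k\le\ell$, each tile $\sB_T$ of $R_{(\ell,k)}$ is replaced by its truncated singular value decomposition of rank at most
\begin{equation}\label{e:rank}
m_T:=\bigl\lfloor N2^{-d\ell}/r_T\bigr\rfloor.
\end{equation}
The blocks with $k>\ell$ are obtained by transposition. The tiles and ranks depend only on $D$ and $L$. In particular, the rule does not involve $\alpha$ or $K$.

\begin{theorem}\label{t:main}
Let $d\in\{2,3\}$, let the law of $\Ab$ be $(\alpha,K)$-regular, and put $p:=d/(1+\alpha)$. For every $0<\delta<1/2$, there are matrices $X$ and $Y$ such that $\cR^\delta:=\iota XY^T\iota^*$ satisfies
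\[
\|\cA^{-1}-\cR^\delta\|_{L^2(D)\to L^2(D)}\le\delta,\qquad
\nnz(X)+\nnz(Y)\lesssim\delta^{-p}|\log\delta|^{2p+4}.
\]
The non-zero entries lie in a pattern of this size that is the same for all $(\alpha,K)$-regular laws. For stationary laws, $p=d/2$, and the constant depends only on $D$, $\gamma_{\min}$ and $\gamma_{\max}$.
\end{theorem}
\begin{proof}
We estimate the error and the size of $\cT_L(R)$. Let $1\le\ell\le L$, $k\le\ell$ and $h=2^{-\ell}$. Since $q\le p$, $m_T+1\ge Nh^d/r_T$ and $d/p=1+\alpha$, the error in a tile is
\[
\sigma_{m_T+1}(\sB_T)\le(m_T+1)^{-1/p}\|\sB_T\|_{S_q}\le N^{-1/p}h^{-1-\alpha}r_T^{1/p}\|\sB_T\|_{S_q}.
\]
For $d\le3$, we have $1/p-\alpha/2\ge1/6$. Lemma~\ref{l:tiles} and summation over dyadic $r\le1$ thus give
\begin{equation}\label{e:pair}
\sum_{T\subset Q}\sigma_{m_T+1}(\sB_T)^2\lesssim N^{-2/p}\sum_rr^{2/p-\alpha}\lesssim N^{-2/p}.
\end{equation}
The left-hand side bounds the squared spectral norm of the error in the block of $(Q,Q')$. Each cube occurs in a bounded number of pairs, so all blocks of one family $\cP_j$ together contribute $O(N^{-1/p})$. Summation over $j$ bounds the error in $R_{(\ell,k)}$ by $CLN^{-1/p}$. The $(L+1)\times(L+1)$ array of these blocks therefore has error $O(L^2N^{-1/p})$.

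For $\ell>L$, Lemma~\ref{l:tiles} and $r_T\ge h$ give $\|\sB\|\lesssim h^{1+\alpha/2}$, and hence $\|R_{(\ell,k)}\|\lesssim\ell2^{-\ell}$. The discarded blocks contribute $O(L^22^{-L})$ in total. Since $p\ge1$, we conclude that
\begin{equation}\label{e:error}
\|R-\cT_L(R)\|\le CL^2N^{-1/p}.
\end{equation}

Write $\cT_L(R)$ as the sum of the retained rank-one terms $xy^T$, with the vectors extended by zero outside their tiles. Collecting these vectors as columns gives $\cT_L(R)=XY^T$. A tile with row cube $T$ of side $\lambda$ contributes at most
\[
Cm_T(\lambda/h)^d\le CN|T|/r_T
\]
entries, in positions that can be reserved in advance. Fix $(\ell,k,j)$. Each $T$ belongs to a bounded number of tiles, the cubes with $r_T=r$ have total volume $O(r)$, and $r$ takes at most $L+1$ values. This gives $O(NL)$ entries. Summation over $(\ell,k,j)$ yields
\[
\nnz(X)+\nnz(Y)\lesssim NL^4.
\]
Choose the least $L$ for which the right-hand side of \eqref{e:error} is at most $\delta$. Then $L\lesssim|\log\delta|$ and $N\lesssim\delta^{-p}L^{2p}$, and the theorem follows.
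\end{proof}

Given the required wavelet coefficients of $f$, those of $\cR^\delta f$ are obtained by two sparse matrix-vector products. The count in Theorem~\ref{t:main} therefore also bounds the cost of each new right-hand side.

In a computation, the expectation is replaced by a sample mean. The empirical law need not satisfy \eqref{e:law}, so Theorem~\ref{t:main} cannot be applied to it. The truncation is nevertheless stable enough to give the same accuracy.

\begin{corollary}\label{c:sample}
Under the assumptions of Theorem~\ref{t:main}, let $\Ab_1,\dots,\Ab_M$ be independent copies of $\Ab$, and put $R_M:=M^{-1}\sum_i\iota^*G_D^{\Ab_i}\iota$. Then $\cT_L(R_M)$ is a product of two matrices with $O(2^LL^4)$ non-zero entries, and
\[
\E\|\cA^{-1}-\iota\,\cT_L(R_M)\,\iota^*\|\lesssim L^22^{-L/p}+(L/M)^{1/2}.
\]
Thus $M\simeq\delta^{-2}|\log\delta|$ samples give expected error $O(\delta)$ with the storage of Theorem~\ref{t:main}.
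\end{corollary}
\begin{proof}
Let $Z:=R_M-R$, with tiles $Z_T$. The truncation of $\sB_T+Z_T$ to rank $m_T$ differs from $\sB_T$ by at most $\sigma_{m_T+1}(\sB_T)+2\|Z_T\|_{S_2}$ in the spectral norm. Repeat the summation that leads from \eqref{e:pair} to \eqref{e:error}. The tiles are disjoint, so the Cauchy--Schwarz inequality in $j$ bounds the additional error in block $(\ell,k)$ by $C\sqrt L\|Z_{(\ell,k)}\|_{S_2}$. The total additional error is at most $C\sqrt L\|Z\|_{S_2}$.

As an operator on $L^2(D)$, $G_D^A$ satisfies $0\le G_D^A\le\gamma_{\min}^{-1}(-\Delta)^{-1}$, where $\Delta$ is the Dirichlet Laplacian. By Weyl's law, $\sigma_n(G_D^A)\lesssim n^{-2/d}$. Hence $\|G_D^A\|_{S_2}\lesssim1$ for $d\le3$. Independence gives $\E\|Z\|_{S_2}^2\lesssim1/M$.
\end{proof}

Gradients can be recovered from the compressed operator by smoothing.

\begin{corollary}\label{c:grad}
Under the assumptions of Theorem~\ref{t:main}, let $\eta_t$ be a standard mollifier of radius $t:=\delta^{1/(1+\alpha)}$. Then, for all $f\in L^2(D)$ and $0<r\le1$,
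\[
\|\nabla\E[\ub]-\nabla(\eta_t*\cR^\delta f)\|_{L^2(D_r)}\lesssim\delta^{\alpha/(1+\alpha)}r^{-\alpha/2}\|f\|.
\]
\end{corollary}
\begin{proof}
By \eqref{e:interior}, mollification changes $\nabla\E[\ub]$ by at most $Ct^\alpha r^{-\alpha/2}\|f\|$ in $L^2(D_r)$. Moreover, $\|\nabla\eta_t*(\cA^{-1}-\cR^\delta)f\|\lesssim t^{-1}\delta\|f\|=t^\alpha\|f\|$.
\end{proof}

For stationary laws, the interior gradient error is thus of order $n^{-1/d}$, up to logarithms, when $n$ numbers are stored. This is the rate observed in the experiments of \cite{FP}. Those experiments use a different reconstruction and a checkerboard on a fixed grid. Our assumption covers that coefficient once the offset of the grid is randomized.

\section{Lower bounds}\label{s:lower}
It remains to show that the exponents are sharp. The second part of the following theorem transfers the classical packing argument for H\"older balls \cite{KT} to solution operators.

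\begin{theorem}\label{t:lower}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For every law on $\cM$, an operator of rank $n$ within distance $\delta$ of $\cA^{-1}$ satisfies $n+1\gtrsim\delta^{-d/2}$. In particular, if such an operator is represented in any basis by a product of matrices, then each factor has at least $c\delta^{-d/2}-1$ non-zero entries.
\item[(b)] Let $0<\alpha\le1$ and $K>0$. For small $\delta$, any encoding that determines $\cA^{-1}$ to accuracy $\delta$ for all $(\alpha,K)$-regular laws needs at least $c\delta^{-d/(1+\alpha)}$ bits in the worst case. This holds even if only deterministic coefficients are admitted.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $G_D^A\ge\gamma_{\max}^{-1}(-\Delta)^{-1}$ as quadratic forms, and the expectation inherits this inequality. Weyl's law gives $\delta\ge\sigma_{n+1}(\cA^{-1})\gtrsim(n+1)^{-2/d}$. The rank of a product is at most the number of non-zero entries of any factor.

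(b) Let $\gamma:=(\gamma_{\min}+\gamma_{\max})/2$. Fix a closed cube $Q_0\subset D$ and $u_0\in C_c^\infty(D)$ with $u_0(x)=x_1$ on $Q_0$, and put $f:=-\gamma\Delta u_0$. Divide $Q_0$ into $n\simeq h^{-d}$ cubes $y_i+[0,h]^d$. For a fixed non-zero $\beta\in C_c^\infty((0,1)^d)$ and $\omega\in\{0,1\}^n$, define
\[
v_\omega(x):=\epsilon h^{1+\alpha}\sum_{i=1}^n\omega_i\,\beta\bigl((x-y_i)/h\bigr).
\]
The $C^{0,\alpha}$ norm of $\nabla v_\omega$ is $O(\epsilon)$. For $y$ near $e_1$, the symmetric matrix
\[
J(y):=I-\frac{yy^T}{|y|^2}+\frac{e_1e_1^T}{e_1\cdot y}
\]
depends smoothly on $y$ and satisfies $J(e_1)=I$ and $J(y)y=e_1$. For a sufficiently small $\epsilon$ independent of $h$, the deterministic field $A_\omega:=\gamma J(e_1+\nabla v_\omega)$ therefore belongs to $\cM$ and satisfies \eqref{e:law}. By construction, $A_\omega\nabla(u_0+v_\omega)=\gamma\nabla u_0$ everywhere. Hence
\[
G_D^{A_\omega}f=u_0+v_\omega.
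\]
For $n\ge8$, the Gilbert--Varshamov bound provides at least $2^{n/8}$ vectors $\omega$ that differ pairwise in at least $n/8$ positions. The corresponding solutions, and hence the solution operators, have mutual distances at least $ch^{1+\alpha}$. Choose $h\simeq\delta^{1/(1+\alpha)}$ so that these distances exceed $2\delta$. The operators then need distinct codes, which requires $\gtrsim n\simeq\delta^{-d/(1+\alpha)}$ bits.
\end{proof}

The entries of $X$ and $Y$ in Theorem~\ref{t:main} can be chosen bounded. Rounding each of them to $O(|\log\delta|)$ bits changes $XY^T$ by at most $\delta$. For $d=2,3$ and $K>0$, the number of bits needed to describe the expected solution operators of all $(\alpha,K)$-regular laws is therefore $\delta^{-d/(1+\alpha)}$, up to logarithmic factors. Letting $\alpha$ tend to zero in part (b) shows that no format reduces the exponent $d$ of \cite{FP} for arbitrary laws. The improvement in Theorem~\ref{t:main} thus comes from the regularity of the law. For stationary laws, it reaches the limit that part (a) imposes on sparse factorizations even for the Laplacian.

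\end{document}
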